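# How Much Can a Calibrated Forecaster Condition On?

Claude

*Autonomous unpublished manuscript*

## Introduction

Suppose that every morning a forecaster announces probabilities for that day's weather. He is *calibrated* if, on the days when he makes any given announcement, the long-run frequencies agree with it. Foster and Vohra (1998) showed that by randomizing he can achieve this while knowing nothing about weather. Fudenberg and Levine (1999a) reached the same conclusion by applying the minmax theorem one period at a time. They also observed that the test overlooks patterns, and that the forecaster can be calibrated conditional on further events if the number of these events grows slowly enough. Some such proviso is needed, since among all sets of dates there is always the set of dates on which it rained. Several sufficient conditions are known.¹ This note gives a condition that is necessary and sufficient, and computes what the forecaster loses when it fails.

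A conditioning rule assigns a category to every history of outcomes. Imagine that Nature follows a *script*, which tells her what outcome to produce given the history and its category. Each rule in a family then generates one sequence of outcomes. The *dimension* of the family is the supremum, over scripts, of the packing dimension of the set of sequences generated. We prove that for every Borel family, when errors are measured by relative entropy, the value of the conditional calibration game equals this dimension. For the quadratic cost of Fudenberg and Levine we find the best possible upper and lower bounds in terms of the dimension. In particular, a family can be calibrated if and only if its dimension is zero. The forecaster's strategy is again myopic, and Nature's strategy works even against a forecaster who knows it.²

Three features of the formulation limit its scope. Rules depend on past outcomes and not on past forecasts. Errors are divided by elapsed time, so events of vanishing frequency are ignored. Finally, we ask for calibration on the family together with any one additional background rule, which keeps the forecaster from hiding his errors in periods whose outcome he knows.

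¹ Conditional calibration goes back to Dawid (1982) and Kalai, Lehrer and Smorodinsky (1999). Fudenberg and Levine (1999b) allow a slowly growing number of categories, Sandroni, Smorodinsky and Vohra (2003) any countable family of rules, and Lehrer (2001) almost all rules under a given prior. The last two papers also cover rare events. Foster, Rakhlin, Sridharan and Tewari (2011) bound the error uniformly over a family by sequential complexity measures, and Collina, Lu, Noarov and Roth (2026) obtain tight rates for families of polynomial size. Vovk and Shafer (2005) and Shmaya (2008) show, under general conditions, that an ignorant forecaster can pass any test that an informed one passes. They do not identify the families on which the informed one passes.

² The nearest precedents concern other problems. Kamae (1973), completing work of Weiss, showed that a set of dates of positive lower density preserves normality exactly when it has zero entropy. Fortnow and Lutz (2005) and Athreya, Hitchcock, Lutz and Mayordomo (2007) relate the dimension of a set of sequences to its predictability, and Lemma 4 uses their idea. Weissman and Merhav (2003) connect exponentially large classes of predictors with rate-distortion theory. Bousquet et al. (2021) characterize non-uniform learnability by infinite trees. Scripts are modeled on the diagonal construction of Oakes (1985).

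## The Model

There is a finite set $X$ of at least two outcomes. The player selects a finite menu $A$ of announcements, where $a$ stands for the forecast $p(a)\in\Delta(X)$. In period $t$ he chooses $a_t$ and Nature chooses $x_t$. They move simultaneously, may randomize, and know all earlier announcements and outcomes. We write $x^t=(x_1,\dots,x_t)$, $e(x)$ for the point mass at an outcome, $H$ for entropy, and $D(\cdot\|\cdot)$ for relative entropy. Norms are Euclidean and logarithms are natural.

Fix a finite set $L$ of categories. A *rule* $r$ maps finite outcome histories to $L$, and period $t$ has category $r(x^{t-1})$. Give the set of rules the product topology. A *family* $\mathcal R$ is a nonempty analytic set of rules, that is, a continuous image of $\mathbb N^{\mathbb N}$. Every nonempty Borel set qualifies (Kechris 1995). A *background rule* $b$ maps outcome histories to some finite set $B$.

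Given $b$ and $r$, sort the periods $s\le t$ into cells according to $(b(x^{s-1}),r(x^{s-1}),a_s)$. In a nonempty cell $i$, let $n_i$ be the number of periods, $q_i$ the empirical distribution of outcomes, and $p_i$ the forecast. The quadratic and logarithmic costs are
$$c_t(r)=\sum_i n_i\|q_i-p_i\|^2,\qquad k_t(r)=\sum_i n_i\,D(q_i\|p_i).$$
When $b$ and $r$ are constant, the first is the cost of Fudenberg and Levine (1999a), and the second is the one studied by Luo, Senapati and Sharan (2025). Pinsker's inequality gives $\|q-p\|^2\le\frac12\|q-p\|_1^2\le D(q\|p)$, so $c_t\le k_t$.

We call $\mathcal R$ *calibratable* if for every $b$ and every $\varepsilon>0$ the player has a menu and a strategy such that, against every strategy of Nature, almost surely
$$\limsup_t c_t(r)/t\le\varepsilon\quad\text{for all } r\in\mathcal R .$$
Thus a critic may pick $r$ after seeing the whole of play. The convergence need not be uniform in $r$.³

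The *growth rate* of a set $E\subseteq X^\infty$ is $\limsup_t\frac1t\log|\{x^t:x\in E\}|$. The *packing dimension* $\operatorname{Dim}E$ is the infimum of the numbers $\rho$ such that $E$ is a countable union of sets of growth rate at most $\rho$ (Tricot 1982).

A *script* $\phi$ assigns an outcome $\phi(h,l)$ to each outcome history $h$ and category $l$. A script and a rule generate the sequence $x(\phi,r)$ defined by
$$x_t=\phi\big(x^{t-1},r(x^{t-1})\big).$$
Let $\Omega(\phi)=\{x(\phi,r):r\in\mathcal R\}$. The *dimension* of the family is
$$d(\mathcal R)=\sup_\phi\operatorname{Dim}\Omega(\phi)\in[0,\log|X|].$$

³ The background rule cannot be dropped. Let $X=L=\{0,1\}$. For a binary sequence $y$, let $r_y$ assign the categories $y_1,1,0,y_2,1,0,\dots$ as long as the outcomes have followed $y_1,0,1,y_2,0,1,\dots$, and category $0$ after any departure. This family has dimension at least $\frac13\log2$. Yet the player can announce the probabilities $\frac12,\frac12,1$ for outcome $1$ in a triple that opens with $1$, and $\frac12,0,\frac12$ in one that opens with $0$. With $b$ constant, his errors cancel. If a triple fails to end in $0,1$, all the rules become constant and ordinary calibration suffices.

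## Main Result

Two functions convert entropy into quadratic cost. The first is
$$\overline v(\rho)=\sup\Big\{E\|q-\gamma\|^2:\ E[q\mid\gamma]=\gamma,\ \ E\,D(q\|\gamma)\le\rho\Big\},$$
where $\gamma$ and $q$ are random elements of $\Delta(X)$ with finitely many values. This is the most that $\rho$ units of information can be worth to someone facing a quadratic loss. Mixing two feasible pairs shows that $\overline v$ is concave. It is also nondecreasing with $0\le\overline v(\rho)\le\rho$, so it is 1-Lipschitz.

The second function, for $0\le\rho\le\log|X|$, is
$$\underline v(\rho)=\min\Big\{E\big(1-\|\gamma\|^2\big):\ E\,H(\gamma)\ge\rho\Big\}.$$
The possible pairs of expectations form a compact convex set. Hence the minimum is attained, and $\underline v$ is convex, continuous and positive for $\rho>0$.

With two outcomes, let $\delta\le\frac12$ solve $H(\delta,1-\delta)=\rho$. The Appendix shows that
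$$\underline v(\rho)=2\delta(1-\delta),\qquad \overline v(\rho)=\tfrac12-\underline v(\log2-\rho).\tag{1}$$

Let $W$ be a real function of the history of play $\eta$, which lists past announcements and outcomes. We call a strategy *myopic* for $W$ if at each $\eta$ it uses a minmax mixture in the static game with cost $W(\eta,a,x)-W(\eta)$.

**Theorem:** *Let $\mathcal R$ be a family of dimension $d$, and let $\varepsilon>0$.*

*(a) For every background rule, the player has a menu and a myopic strategy such that, against every strategy of Nature, almost surely all $r\in\mathcal R$ satisfy*
$$\limsup k_t(r)/t\le d+\varepsilon,\qquad \limsup c_t(r)/t\le\overline v(d)+\varepsilon .$$

*(b) There are a background rule and a strategy of Nature, which ignores the announcements, such that against every menu and strategy of the player, almost surely some $r\in\mathcal R$ satisfies*
$$\limsup k_t(r)/t\ge d-\varepsilon,\qquad \limsup c_t(r)/t\ge\underline v(d)-\varepsilon .$$

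*(c) Neither $\overline v$ nor $\underline v$ can be replaced by a better nondecreasing function of the dimension.*

*In particular, $\mathcal R$ is calibratable if and only if $d=0$.*

The obstacle to proving (a) is an order of quantifiers. A bound on $d$ provides a separate decomposition into slowly growing pieces for each script, whereas the player needs one decomposition that serves for all scripts. We obtain it by decomposing pairs $(x,r)$ of a sequence and a rule.

For a set $Z$ of such pairs, let $N_t(Z)$ be the maximum over scripts $\phi$ of the number of histories $h\in X^t$ such that
$$h=x^t=x(\phi,r)^t\quad\text{for some }(x,r)\in Z .$$
The *growth rate* of $Z$ is $g(Z)=\limsup_t\frac1t\log N_t(Z)$. If $Z$ is nonempty then $N_t(Z)\ge1$, since a script may ignore the category.

The first lemma shows that this count bounds the gain from choosing a rule in hindsight.⁴

**Lemma 1:** *Let $q(\cdot\mid h,l)\in\Delta(X)$ be given for each outcome history $h$ and category $l$. Then*
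$$\sum_{h\in X^t}\ \max_{(x,r)\in Z:\,x^t=h}\ \prod_{s\le t}q\big(x_s\mid x^{s-1},r(x^{s-1})\big)\le N_t(Z),$$
*where a maximum over the empty set is zero.*

*Proof:* Fix all but one of the finitely many vectors $q(\cdot\mid h,l)$ that appear. The remaining vector enters each product at most once, so the left side is a convex function of it. We may therefore replace it by some point mass without lowering the left side. Doing this for each vector in turn changes $q$ into a script. The left side then counts the histories in the definition of $N_t(Z)$ for that script. □

**Lemma 2:** *Let $Z_1,Z_2,\dots$ be nonempty sets of pairs, $b$ a background rule, and $\lambda>0$. The player has a menu and a myopic strategy such that, against every strategy of Nature, the realized sequence $x$ almost surely satisfies*
$$\limsup k_t(r)/t\le g(Z_j)+\lambda\quad\text{for all }j\text{ and }r\text{ with }(x,r)\in Z_j .$$

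*Proof:* Say that $a$ *matches* $\gamma\in\Delta(X)$ if $\gamma\le e^\lambda p(a)$ in every coordinate. Each $\gamma$ is matched, with strict inequalities, by the forecast that puts weight $e^{-\lambda}$ on $\gamma$ and the rest on the uniform distribution. By compactness there is a finite menu of strictly positive forecasts that contains a match for every $\gamma$. We use this menu, and set $m=|B||L||A||X|$.

For each $j$ and $t$, define a function $V_{jt}$ on histories of play. If $\eta$ has length at least $t$ and its first $t$ outcomes are $h$, let
$$V_{jt}(\eta)=\max\{e^{k_t(r)}:(x,r)\in Z_j,\ x^t=h\},$$
or zero if there is no such pair. For shorter histories, define by backward induction
$$V_{jt}(\eta)=\max_{a\text{ matches }\gamma}\ \sum_{x\in X}\gamma(x)V_{jt}(\eta,a,x),$$
where the maximum is over both $a$ and $\gamma$. We claim that at the empty history
$$V_{jt}(\emptyset)\le K_{jt}:=(t+1)^m e^{\lambda t}N_t(Z_j).\tag{2}$$

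To see this, follow the maximizers in the recursion. They determine $a_s$ and $\gamma_s$ as functions of $x^{s-1}$, and $V_{jt}(\emptyset)$ is the expected terminal value when each $x_s$ is drawn from $\gamma_s$. Write $b_s,r_s$ for the categories of period $s$. Then
$$e^{k_t(r)}=\prod_{s\le t}\frac{q(x_s\mid b_s,r_s,a_s)}{p(a_s)(x_s)},$$
where $q$ is the table of empirical distributions in the cells, taken to be uniform in empty cells. The table is determined by $m$ counts between $0$ and $t$, so it lies in a fixed list of at most $(t+1)^m$ tables. Since $a_s$ matches $\gamma_s$,
$$V_{jt}(\emptyset)\le e^{\lambda t}\sum_{q}\ \sum_{h\in X^t}\ \max_{(x,r)\in Z_j:\,x^t=h}\ \prod_{s\le t}q(x_s\mid b_s,r_s,a_s),$$
where $q$ runs over the list. Both $b_s$ and $a_s$ are functions of $x^{s-1}$, so Lemma 1 applies to each $q$. This proves (2).

Now let
$$W=\sum_{j,t\ge1}\frac{V_{jt}}{2^j\,t^2\,K_{jt}} .$$
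Then $W(\emptyset)\le2$, and whenever $a$ matches $\gamma$,
$$\sum_x\gamma(x)W(\eta,a,x)\le W(\eta).\tag{3}$$
Each $a$ matches the strictly positive vector $p(a)$, so (3) shows by induction that $W$ is finite everywhere.

By (3), a player who knew Nature's mixture $\gamma$ could keep the expected cost in the static game at or below zero. That game is finite, so by the minmax theorem the myopic strategy does the same against every outcome. Under this strategy $W$ is a nonnegative supermartingale, and its supremum $W^*$ along the path of play is almost surely finite. For all $t$, and all $j$ and $r$ with $(x,r)\in Z_j$, we have
$$e^{k_t(r)}\le 2^j t^2K_{jt}W^*.$$
Take logarithms and divide by $t$. □

The next lemma provides either the decomposition that the player needs or a strategy for Nature. Call a script $\phi$ and a probability measure $\nu$ on $X^\infty$ a *$\rho$-attack* if $\nu$-almost every $x$ belongs to $\Omega(\phi)$ and satisfies
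$$\nu(x^t)\le e^{-\rho t}\quad\text{for infinitely many }t.\tag{4}$$
Here $\nu(x^t)$ is the probability that the sequence begins with $x^t$.

**Lemma 3:** *Let $\rho\ge0$.*

*(i) If $X^\infty\times\mathcal R$ is a countable union of sets of growth rate at most $\rho$, then $d\le\rho$.*

*(ii) If it is not, there is a $\rho$-attack.*

*(iii) If there is a $\rho$-attack, then $d\ge\rho$.*

*Proof:* (i) Let $Z_j$ be the sets in the union, and fix $\phi$. Then $\Omega(\phi)$ is the union of the sets $\{x(\phi,r):(x(\phi,r),r)\in Z_j\}$. The $j$th of these has at most $N_t(Z_j)$ initial segments of length $t$.

(ii) Write $\mathcal R=\pi(\mathbb N^{\mathbb N})$ with $\pi$ continuous, and let $Y=X^\infty\times\mathbb N^{\mathbb N}$. The growth rate of a subset of $Y$ means that of its image under $(x,y)\mapsto(x,\pi(y))$. Call a subset *small* if it is a countable union of sets of growth rate at most $\rho$. Subsets and countable unions of small sets are small, and by hypothesis $Y$ is not small.

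A *box* $[h,u]$ is the set of $(x,y)$ that begin with the finite strings $h$ and $u$. There are countably many boxes, so the union $O$ of all small boxes is small, and $F=Y\setminus O$ is nonempty. If a box $U$ meets $F$, then $U\cap F$ has growth rate greater than $\rho$. Otherwise $U\subseteq(U\cap F)\cup O$ would be small, and so would lie in $O$.

We build a tree of boxes that meet $F$, with root $Y$. Let $U=[h,u]$ be a node. Since $U\cap F$ has growth rate greater than $\rho$, there are a date $t>|h|$, a script $\phi_U$, and at least $e^{\rho t}$ histories $h'$ of length $t$, each with a point $(x,y)\in U\cap F$ such that
$$h'=x^t=x(\phi_U,\pi(y))^t .$$
For each such $h'$ choose one such point. By continuity, $y$ has an initial segment $u'$, longer than $u$, such that whenever $y'$ begins with $u'$, the rule $\pi(y')$ agrees with $\pi(y)$ on all initial segments of $h'$. The boxes $[h',u']$ are the children of $U$. Each contains its chosen point, and so meets $F$.

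Let $\phi$ agree with $\phi_U$ on the histories that begin with $h$ and have length less than $t$. These sets of histories are disjoint for distinct nodes. Indeed, the descendants of $U$ use only histories of length at least $t$, and distinct children have distinct histories of equal length. So $\phi$ is well defined. Extend it arbitrarily to the remaining histories.

An infinite branch of the tree determines a point $(x,y)$, and by construction $x=x(\phi,\pi(y))\in\Omega(\phi)$. Choose a branch by moving from each node to a uniformly random child, and let $\nu$ be the law of $x$. The sequence begins with the history $h'$ of a given child only if the branch passes through that child. Hence $\nu(h')\le e^{-\rho|h'|}$, and (4) holds on every branch.

(iii) Let $E\subseteq X^\infty$ have growth rate less than $\rho$. Consider the event that $x^t$ is an initial segment of a member of $E$ and $\nu(x^t)\le e^{-\rho t}$. Its probability is at most $e^{-\rho t}$ times the number of such segments, and this bound is summable in $t$. By the Borel–Cantelli lemma and (4), $E$ is contained in a $\nu$-null set. So countably many such sets cannot cover $\Omega(\phi)$. □

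**Lemma 4:** *Let $(\phi,\nu)$ be a $\rho$-attack with $\rho>0$. Let Nature draw $x$ from $\nu$, and let the background rule be $b(h)=\phi(h,\cdot)\in X^L$. Against every menu and strategy, almost surely some $r\in\mathcal R$ has $\limsup k_t(r)/t\ge\rho$ and $\limsup c_t(r)/t\ge\underline v(\rho)$.*

*Proof:* Choose $r$ with $x=x(\phi,r)$. The two categories of a period determine its outcome, so every $q_i$ is a point mass. Thus
$$k_t(r)=-\sum_{s\le t}\log p(a_s)(x_s),\qquad c_t(r)=\sum_{s\le t}\|e(x_s)-p(a_s)\|^2 .$$
The ratio $\prod_{s\le t}p(a_s)(x_s)/\nu(x^t)$ is a nonnegative supermartingale, and so is almost surely bounded. Together with (4), this gives the first claim.

Let $\gamma_s$ be the conditional law of $x_s$ given $x^{s-1}$. Given the past and $a_s$, the expectation of $\|e(x_s)-p(a_s)\|^2$ is at least $1-\|\gamma_s\|^2$, and that of $-\log\gamma_s(x_s)$ is $H(\gamma_s)$. Both variables have uniformly bounded conditional second moments. The strong law for martingales gives, almost surely,
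$$c_t(r)\ge\sum_{s\le t}\big(1-\|\gamma_s\|^2\big)-o(t),\qquad -\log\nu(x^t)=\sum_{s\le t}H(\gamma_s)+o(t).$$
At the dates in (4), the average of $H(\gamma_s)$ is therefore at least $\rho-o(1)$. By the definition and continuity of $\underline v$,
$$\limsup_t\frac1t\sum_{s\le t}\big(1-\|\gamma_s\|^2\big)\ge\underline v(\rho).\tag{5}$$
This gives the second claim. □

**Lemma 5:** *Let $0<\rho\le\log|X|$ and $\varepsilon>0$. For suitable finite sets of categories there are Borel families $\mathcal R_1,\mathcal R_2$, with $d(\mathcal R_1)\le\rho\le d(\mathcal R_2)$, that have the following properties. On $\mathcal R_1$ Nature can force average quadratic cost $\overline v(\rho)-\varepsilon$, in the sense of (b). On $\mathcal R_2$ the player can guarantee $\underline v(\rho)+\varepsilon$, in the sense of (a).*

The two families are constructed in the Appendix.

*Proof of the Theorem:* Part (c) is Lemma 5. Part (b) is trivial if $d=0$. Otherwise take $0<\rho<d$ close to $d$. By Lemma 3(i) and (ii) there is a $\rho$-attack, and Lemma 4 applies.

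For (a), let $\lambda=\varepsilon/3$. By Lemma 3(ii) and (iii), $X^\infty\times\mathcal R$ is a countable union of sets of growth rate at most $d+\lambda$. Add to these the set $X^\infty\times\{r_0\}$, where $r_0$ is a constant rule. This set has growth rate zero. Lemma 2 gives a myopic strategy under which, almost surely,
$$\limsup k_t(r_0)/t\le\lambda,\qquad \limsup k_t(r)/t\le d+2\lambda\quad\text{for all }r\in\mathcal R .$$

Now fix the path of play, and pick one of the first $t$ periods uniformly at random. Let $\gamma$ be the empirical distribution in its cell under $r_0$, and $q$ that in its cell under $r$. The cells under $r$ refine those under $r_0$, so $E[q\mid\gamma]=\gamma$ and
$$k_t(r)=k_t(r_0)+t\,E\,D(q\|\gamma),\qquad c_t(r)=c_t(r_0)+t\,E\|q-\gamma\|^2 .\tag{6}$$
Hence $c_t(r)/t\le k_t(r_0)/t+\overline v\big(k_t(r)/t\big)$. The upper limit of the right side is at most $\lambda+\overline v(d+2\lambda)\le\overline v(d)+\varepsilon$. □

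The same condition settles the decision-theoretic version of the question. In a finite decision problem, the player's *regret* under $b$ and $r$ is the amount by which his total payoff falls short of what he would get from the best fixed action for each pair of categories.

**Corollary:** *The following are equivalent.*

1. *$\mathcal R$ is calibratable.*
2. *$d(\mathcal R)=0$.*
3. *For every $\rho>0$, $X^\infty\times\mathcal R$ is a countable union of sets of growth rate at most $\rho$.*
4. *For every finite decision problem, background rule and $\varepsilon>0$, the player can ensure that almost surely the upper limit of average regret is at most $\varepsilon$ for all $r\in\mathcal R$.*

*Proof:* The Theorem and Lemma 3 give the equivalence of the first three statements. A best response to the forecast loses at most a constant times $n_i\|q_i-p_i\|$ in cell $i$, and $\sum_in_i\|q_i-p_i\|\le\sqrt{t\,c_t(r)}$. So statement 1 implies statement 4.

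Conversely, suppose $d>0$, and let the player receive 1 for guessing the outcome and 0 otherwise. In the setting of Lemma 4, the best action for each pair of categories is always right. The player is wrong with conditional probability at least $1-\max_x\gamma_s(x)\ge\frac12(1-\|\gamma_s\|^2)$. By (5) and the strong law, statement 4 fails. □

Statement 3 says that the proviso of slow growth is necessary, once events are counted by the histories that they can generate. Four examples illustrate the count.

*Countable families.* Every $\Omega(\phi)$ is countable, so $d=0$.

*Slowly growing classifications.* Suppose that histories are sorted into countably many classes, and that at most $m(t)=o(t)$ classes are met in the first $t$ periods of any path. Let $\mathcal R$ consist of the indicators of all unions of classes. Generated histories can branch only on the first visit to a class, so $N_t(X^\infty\times\mathcal R)\le2^{m(t)}$ and $d=0$. This is so even though the number of rules that differ by date $t$ may be doubly exponential in $t$.

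*Sets of dates.* Suppose that $L=\{0,1\}$ and the rules depend only on the date, so that $\mathcal R$ is a set of binary sequences. The first $t$ generated outcomes depend only on the first $t$ categories, and a script can copy the categories into two fixed outcomes. Hence $d=\operatorname{Dim}\mathcal R$. The proofs of Lemma 3(i) and (ii) also apply with this copying script as the only script, and its background rule is constant. So, with or without background rules, a Borel collection of sets of dates can be calibrated exactly when its packing dimension is zero.

*Linear indicators.* Let $X=L=\{0,1\}$, and consider the rules that report whether $\sum_{k<t}w_kx_{t-k}>0$, for all absolutely summable weights $w$. Let the script produce $1$ at date 1, $0$ at later odd dates, and the category at even dates. If $w$ vanishes at even lags, the category at an even date $t$ records whether $w_{t-1}>0$. These signs are arbitrary, so $d\ge\frac12\log2$. This family cannot be calibrated, even by a player who knows Nature's strategy.

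⁴ The left side in Lemma 1 is a sum of the kind introduced by Shtarkov (1987); see Liu, Attias and Roy (2024) for a version with contexts. Lemma 2 applies the stage-game argument of Fudenberg and Levine (1999a) to a supermartingale, as in Vovk and Shafer (2005). We make no claim that $W$ is easy to compute. The removal of small boxes in Lemma 3 is a standard device of descriptive set theory; compare Solecki (1994).

## Appendix

*Proof of Lemma 5:* Both families consist of rules that depend only on the date.

**The family $\mathcal R_1$.** We use the random covering argument of rate-distortion theory. By continuity of $\overline v$, choose a feasible pair $(\gamma,q)$ and a number $\rho'$ with
$$I:=E\,D(q\|\gamma)<\rho'<\rho,\qquad E\|q-\gamma\|^2\ge\overline v(\rho)-\varepsilon .$$
Let $L$ be the set of values $l=(\gamma_l,q_l)$ of the pair, and $P(l\mid\gamma)$ their conditional probabilities. For $\gamma(x)>0$ put
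$$Q(l\mid\gamma,x)=P(l\mid\gamma)\,q_l(x)/\gamma(x).$$
This is a probability distribution on $L$, since $E[q\mid\gamma]=\gamma$.

Divide time into blocks of lengths $n=1,2,3,\dots$. Fix a sequence $\gamma_s$ such that, in each block, the number of occurrences of each value of $\gamma$ is within 1 of $n$ times its probability. Nature draws the $x_s$ independently from the $\gamma_s$, and $b$ is constant.

Call the outcomes in a block *typical* if they have positive probability and
$$\sum_sD\big(Q(\cdot\mid\gamma_s,x_s)\,\|\,P(\cdot\mid\gamma_s)\big)\le n\rho' .$$
This sum has bounded independent terms and mean $nI+O(1)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all but finitely many blocks are typical.

Fix typical outcomes in a block, and announcements drawn from a set of $n$ symbols. A word $(l_s)\in L^n$ *fits* them if, for every $(l,a,x)$, the number of periods with $(l_s,a_s,x_s)=(l,a,x)$ is within $n^{3/4}$ of
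$$\sum_{s:\,a_s=a,\ x_s=x}Q(l\mid\gamma_s,x).$$

Suppose first that the letters are drawn independently from $Q(\cdot\mid\gamma_s,x_s)$. The variances of these counts add up to at most $n$. Also, the sum $\sum_s\log[Q(l_s\mid\gamma_s,x_s)/P(l_s\mid\gamma_s)]$ has mean at most $n\rho'$ and variance $O(n)$. By Chebyshev's inequality, for large $n$ there is probability at least $\frac12$ that the word fits and this sum is at most $n\rho'+n^{3/4}$. It follows that a word drawn instead from the $P(\cdot\mid\gamma_s)$ fits with probability at least $\frac12e^{-n\rho'-n^{3/4}}$.

Draw $\lceil e^{\rho n}\rceil$ words independently in the second way. The probability that none fits is at most
$$\exp\Big(-\tfrac12e^{(\rho-\rho')n-n^{3/4}}\Big).$$
There are at most $(n|X|)^n$ choices of announcements and outcomes. So for all large $n$, some list of $\lceil e^{\rho n}\rceil$ words contains a fit for every choice with typical outcomes. Fix such lists, using any single word for the remaining small $n$, and let $\mathcal R_1$ consist of all concatenations of one word from each list. This family is closed and has at most $e^{\rho t+o(t)}$ initial segments of length $t$. Hence $d(\mathcal R_1)\le\rho$.

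Given a menu and a path of play, form $r$ by choosing a fitting word in every sufficiently long typical block. Let $m_t(\gamma,a)$ count the periods $s\le t$ with $\gamma_s=\gamma$ and $a_s=a$. By the definition of a fit and the strong law for martingales, almost surely the number of periods $s\le t$ with $(l_s,a_s,x_s)=(l,a,x)$ is
$$m_t(\gamma_l,a)\,P(l\mid\gamma_l)\,q_l(x)+o(t).$$
Average quadratic cost is a uniformly continuous function of these counts divided by $t$. Therefore
$$c_t(r)=\sum_{\gamma,a}m_t(\gamma,a)\sum_lP(l\mid\gamma)\|q_l-p(a)\|^2+o(t).$$
The inner sum is smallest when $p(a)=\gamma$, so $c_t(r)\ge t\,E\|q-\gamma\|^2-o(t)$, as required.

**The family $\mathcal R_2$.** Take a random $\gamma$, with finitely many values, that attains $\underline v(\rho)$. Fix a sequence $\gamma_s$ whose limiting frequencies are its probabilities. Let $L=X$. Let $\mathcal R_2$ be the Borel set of sequences whose limiting distribution along the dates with $\gamma_s=\gamma$ is $\gamma$, for every value $\gamma$.

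Let $\nu$ be the product of the $\gamma_s$. By the strong law, $\nu$-almost every $x$ lies in $\mathcal R_2$ and has $-\frac1t\log\nu(x^t)\to E\,H(\gamma)\ge\rho$. So the copying script and $\nu$ form a $\rho'$-attack for every $0\le\rho'<\rho$, and $d(\mathcal R_2)\ge\rho$ by Lemma 3(iii).

Given a background rule, refine it so that it also records $\gamma_s$. By convexity this can only raise the cost. Apply Lemma 2 to the constant rule $r_0$, so that almost surely $\limsup c_t(r_0)/t\le\varepsilon$.

Take any $r\in\mathcal R_2$ and a cell under $r_0$. Let $w_l$ be the share of category $l$ in the cell, and $q_l$ the empirical distribution of outcomes in that category. The variance of the $q_l$ within the cell is
$$\tfrac12\sum_{l,l'}w_lw_{l'}\|q_l-q_{l'}\|^2\le1-\|w\|^2 .$$
The right side is concave in $w$. Averaged over the cells that have a given value of $\gamma_s$, with their sizes as weights, the shares $w$ converge to that value. So (6) gives
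$$\limsup c_t(r)/t\le\varepsilon+E\big(1-\|\gamma\|^2\big)=\underline v(\rho)+\varepsilon .\qquad\square$$

*Proof of (1):* Write a distribution on two outcomes as $(\frac{1+u}2,\frac{1-u}2)$. Its entropy is $\log2-\kappa(u^2)$, where
$$\kappa(z)=\sum_{j\ge1}\frac{z^j}{2j(2j-1)} .$$
This function is increasing, convex and superadditive on $[0,1]$.

For such a distribution $\gamma$ we have $1-\|\gamma\|^2=(1-u^2)/2$. By Jensen's inequality, $E\,H(\gamma)\ge\rho$ implies $Eu^2\le\kappa^{-1}(\log2-\rho)$, and a constant $\gamma$ attains equality. This gives the formula for $\underline v$.

For $\overline v$, let $u$ be the parameter of $q$. Given $\gamma$, let it have mean $\mu$ and variance $\sigma^2$. Conditional on $\gamma$, we have $E\|q-\gamma\|^2=\sigma^2/2$ and
$$E\,D(q\|\gamma)=E\kappa(u^2)-\kappa(\mu^2)\ge\kappa(\mu^2+\sigma^2)-\kappa(\mu^2)\ge\kappa(\sigma^2).$$
Averaging over $\gamma$ and using Jensen's inequality again gives $\overline v(\rho)\le\kappa^{-1}(\rho)/2$. Equality holds when $\gamma$ is uniform and $u=\pm\sqrt{\kappa^{-1}(\rho)}$ with equal probabilities. □
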